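\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{intro}{Theorem \ref{main} (ergodic case)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\res}{\upharpoonright}
\newcommand{\cyl}[1]{[\![#1]\!]}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{\bf Brudno's theorem for $\Z^d$ subshifts with infinite invariant measure
under a wandering rate condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
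\maketitle

\begin{abstract}
We extend Brudno's theorem for $\Z^d$ subshifts to invariant measures of infinite
mass. One symbol is regarded as blank, and the measure $W(m)$ of the configurations
that are not blank on a cube of side $m$ is assumed to satisfy
$\sum_m W(m)/m^{d+1}<\infty$. Then the Kolmogorov complexity per non-blank site
converges almost everywhere along centered cubes. For an ergodic measure with
$W(1)=1$, the limit is the Kolmogorov-Sinai entropy of the Poisson suspension.
A Shannon-McMillan-Breiman theorem holds under the same assumption. Examples with
zero entropy show that the assumption is sharp as a condition on the growth of $W$.
\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 68Q30, 37A40, 37A35, 37B10.\\
\medskip
{\bf Keywords.} Brudno's theorem, Kolmogorov complexity, infinite invariant measure,
$\Z^d$-action, Poisson entropy, wandering rate.
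\end{flushleft}

\section{Introduction}

A. A. Brudno proved that the Kolmogorov complexity per symbol of a typical sequence
of an ergodic source equals the Kolmogorov-Sinai entropy \cite{Br}. Following work of
S. G. Simpson \cite{Si}, T. Fuda and M. Tonozaki \cite{FT} obtained the formula
\begin{equation}\label{FT}
 \lim_{n\to\infty}\frac{\sK(\omega\res\Lambda_n)}{|\Lambda_n|}=h(\mu),
 \qquad \mu\text{-a.e. }\omega,
\end{equation}
for every ergodic invariant probability measure $\mu$ on a $\Z^d$ (or $\Z_+^d$)
subshift. Here $\sK(\omega\res\Lambda_n)$ is the complexity of $\omega$ on a cube
$\Lambda_n$. N. Moriakov \cite{Mo} extended this to a class of amenable groups.
A. Alpeev \cite{Al} proved it for all computable amenable groups, along tempered
F{\o}lner sequences $(F_n)$ of complexity $o(|F_n|)$.

In all of these theorems the measure is finite. A sparse random configuration, such
as the trace of a transient random walk, is naturally governed by an infinite
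invariant measure. Its complexity is $o(|\Lambda_n|)$, so a different normalization
is needed. For a class of infinite measure preserving transformations, R. Zweim\"uller
\cite{Zw} proved a version of Brudno's theorem in which the complexity is divided by an
ergodic sum. The corresponding Shannon-McMillan-Breiman theorem goes back to Klimko and
Sucheston \cite{KS}; see also \cite[Proposition 4.1]{AP}. This one-dimensional theory,
including Krengel's definition of entropy \cite{Kr}, is built on the first return map,
which is not available for $d\ge2$. To our knowledge, neither theorem was known for
infinite measure preserving $\Z^d$-actions with $d\ge2$.

In this paper we prove both theorems in every dimension. For ergodic measures our
result reads as follows.

\begin{intro}
Let $\mu\in LM(S,\sigma)$ be ergodic, and suppose that
\begin{equation}\tag{W}\label{W}
 \sum_{m=1}^\infty\frac{W(m)}{m^{d+1}}<\infty .
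\end{equation}
Then $h^*(\mu)<\infty$, and for every $f\in L^1(\mu)$ with $\int f\,d\mu\ne0$ and
$\mu$-a.e. $\omega$,
\[
 \lim_{n\to\infty}\frac{\sK(\omega\res\Lambda_n)}{\sum_{g\in\Lambda_n}f(\sigma^g\omega)}
 =\lim_{n\to\infty}\frac{-\log_2\mu(\cyl{\omega\res\Lambda_n})}
 {\sum_{g\in\Lambda_n}f(\sigma^g\omega)}
 =\frac{h^*(\mu)}{\int f\,d\mu}.
\]
\end{intro}

In this statement $S$ is a $\Z^d$ subshift over a finite alphabet with a blank symbol,
and $\Lambda_n=\{-n+1,\dots,n-1\}^d$. The set $LM(S,\sigma)$ consists of the nonzero
invariant measures, finite or infinite, that give no mass to the blank configuration
and finite mass to the configurations that are not blank at the origin. The wandering
rate $W(m)$ is the measure of the configurations that are not blank on a given cube of
side $m$, and $h^*(\mu)$ is the entropy of the Poisson suspension. Every finite measure
satisfies \eqref{W}, and the choice $f=1$ then gives \eqref{FT} for $\Z^d$.
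Condition \eqref{W} also holds whenever all connected components of the set of
non-blank sites are infinite.

Section 2 contains the definitions and the results that we quote.

Section 3 is devoted to the main theorem, which we prove without assuming ergodicity.
The difficulty that is absent for finite measures is the cost of saying where the
non-blank sites are. We control it by a maximal inequality for covering numbers at all
scales. The limit is identified by cutting the points of the Poisson suspension into
finite pieces and estimating the cost of reassembling them.

In Section 4 we show that \eqref{W} is sharp. For instance, the theorem applies if
$W(m)=O(m^d/(\log m)^{1+\varepsilon})$ for some $\varepsilon>0$, and its conclusion can
fail if $W(m)=O(m^d/\log m)$.

\section{Mathematical Preliminaries}

We fix $d\in\N=\{1,2,\dots\}$ and write $\Z_+=\N\cup\{0\}$. Logarithms are in base $2$,
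and $|g|$ is the maximum norm of $g\in\Z^d$. Put
\[
 \Lambda_n:=\{g\in\Z^d:|g|<n\},\qquad Q_m:=\{0,\dots,m-1\}^d .
\]
A \emph{cube of side $m$} is a translate of $Q_m$.

\subsection{Shift dynamical systems with a blank symbol}

Let $\Sigma$ be a finite set with a distinguished \emph{blank} symbol $0$. The shift
acts on $\Sigma^{\Z^d}$ by $(\sigma^g\omega)_x=\omega_{x+g}$. Let $S$ be a subshift,
that is, a nonempty closed invariant set, and let $X$ be $S$ with the identically
blank configuration removed. For a finite set $F\subset\Z^d$ and a pattern
$s\in\Sigma^F$, let $\cyl{s}:=\{\omega\in X:\omega\res F=s\}$. We write $s\ne0$ if $s$
contains a non-blank symbol. Put
\[
 A:=\{\omega\in X:\omega_0\ne0\},\qquad \supp\omega:=\{g:\omega_g\ne0\},
\]
\[
 \sS_nf(\omega):=\sum_{g\in\Lambda_n}f(\sigma^g\omega),\qquad
 N_n(\omega):=\sS_n1_A(\omega)=|\Lambda_n\cap\supp\omega| .
\]

\begin{definition}[Locally finite measure, wandering rate]
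We denote by $LM(S,\sigma)$ the set of shift-invariant Borel measures $\mu$ on $X$ with
$0<\mu(A)<\infty$. For such a measure we put $a:=\mu(A)$ and
\[
 W(m):=\mu\{\omega:\omega\res Q_m\ne0\},\qquad
 H_m:=-\sum_{s\in\Sigma^{Q_m},\ s\ne0}\mu(\cyl s)\log\mu(\cyl s),
\]
with $0\log0=0$. We call $\mu$ \emph{ergodic} if every invariant Borel set is null or
has null complement.
\end{definition}

The translates of $A$ cover $X$, so these measures are $\sigma$-finite. The function
$W$ is nondecreasing and $W(m)\le am^d$. We shall also use
\[
 \lambda(m):=\frac{W(m)}{m^d},\qquad \tau(m):=\sum_{j\ge0}\lambda(2^jm),\qquad
 \delta(m):=\lambda(m)\log(2+W(m)).
\]

\begin{lemma}\label{tails}
If $\mu\in LM(S,\sigma)$ satisfies \eqref{W}, then $\tau(m)$ and $\delta(m)$ are finite
and tend to $0$, and $\mu$-a.e. $\omega$ has infinite support.
\end{lemma}

\begin{proof}
Condition \eqref{W} says that $\sum_k\lambda(k)/k<\infty$. Since $W$ is nondecreasing,
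$\lambda(M)\le2^{d+1}\sum_{M\le k<2M}\lambda(k)/k$. Hence
$\tau(m)\le2^{d+1}\sum_{k\ge m}\lambda(k)/k\to0$.

For $k\le m$ we have $W(m)\le\lceil m/k\rceil^dW(k)$, so $\lambda(m)\le2^d\lambda(k)$.
Therefore
\[
 \lambda(m)\sum_{\sqrt m\le k\le m}\frac1k\le2^d\sum_{k\ge\sqrt m}\frac{\lambda(k)}k\to0 .
\]
Thus $\lambda(m)\log m\to0$, and $\delta(m)\to0$ because $W(m)\le am^d$.

If $\omega\in X$ has finite support, its translates are distinct, so
$\mu(\{\omega\})\le\lambda(m)$ for all $m$. Hence $\mu(\{\omega\})=0$, and there are only
countably many such $\omega$.
\end{proof}

\subsection{Ergodic theory}

\begin{lemma}[Besicovitch]\label{Bes}
There is a constant $b=b(d)\ge2$ with the following property. If $U\subset\Z^d$ is
finite and $n(g)\in\N$ for $g\in U$, then some pairwise disjoint subfamily of
$\{g+\Lambda_{n(g)}:g\in U\}$ covers at least $|U|/b$ points of $U$.
\end{lemma}

\begin{proof}
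See \cite{Ho} or \cite[Corollary 2.5]{DJ}.
\end{proof}

\begin{theorem}[Hochman's ratio ergodic theorem]\label{ratio}
Let $\mu\in LM(S,\sigma)$.
\begin{enumerate}
\item For $f\in L^1(\mu)$, the limit $\bar f:=\lim_n\sS_nf/N_n$ exists a.e. It is
invariant mod $\mu$, and $\int_A\bar f\,d\mu=\int f\,d\mu$.
\item For each $r\in\N$, we have $N_{n+r}/N_n\to1$ a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a free ergodic $\Z^d$-action preserving a $\sigma$-finite measure $\nu$ on a
standard space, and let $p>0$ satisfy $\int p\,d\nu=1$. The ratio ergodic theorem and
the Chacon-Ornstein lemma of \cite{Ho} give
\[
 \sS_nf/\sS_np\to\int f\,d\nu\quad(f\in L^1(\nu)),\qquad \sS_{n+r}p/\sS_np\to1
\]
almost everywhere; see also \cite[Theorems 1.3 and 2.11]{DJ}.

Take the product of $\mu$ with a nontrivial Bernoulli probability measure, and regard
$f$ and $1_A$ as functions on the product. Almost every ergodic component $\nu$ of the
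product is free and satisfies $f\in L^1(\nu)$ and $0<\nu(A)<\infty$. On it we get (2)
and $\bar f=\int f\,d\nu/\nu(A)$. Integration over the components finishes the proof.
\end{proof}

For a probability preserving $\Z^d$-action and a partition (or discrete random variable)
$\xi$ with finite Shannon entropy $H(\xi)$, let $\xi^F$ be the join of the translates of
$\xi$ by the elements of $F$. The limits
\[
 h(\xi):=\lim_L\frac{H(\xi^{\Lambda_L})}{|\Lambda_L|}=\lim_L\frac{H(\xi^{Q_L})}{L^d}\le H(\xi)
\]
exist, and the Kolmogorov-Sinai entropy is $\sup_\xi h(\xi)$. By the Kolmogorov-Sinai
theorem it equals $\lim_mh(\xi_m)$ if the $\xi_m$ increase and their translates together
generate the $\sigma$-algebra; see \cite{Ke}.

We use two consequences of standard facts in information theory \cite{CT}.
\begin{itemize}
\item[(E1)] Let $\psi(t):=(1+t)\log(1+t)-t\log t$, the largest entropy of a
$\Z_+$-valued variable with mean $t$. It is concave and increasing, and $\psi(0+)=0$.
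Hence $H(V_1,\dots,V_k)\le k\psi(t)$ if the $V_i$ are $\Z_+$-valued and
$\sum_i\E V_i\le kt$.
\item[(E2)] Let $Y$ be a discrete random variable, and let $w$ be a random binary word
that lies in a prefix-free set determined by $Y$. If $V$ is determined by $(Y,w)$, then
$H(V)\le H(Y)+\E|w|$.
\end{itemize}

\subsection{Poisson entropy}

Let $\mu\in LM(S,\sigma)$, and let $\Pi$ be a Poisson point process on $X$ with
intensity $\mu$. Thus $\Pi(B)$ is a Poisson variable with mean $\mu(B)$, and the counts
of disjoint sets are independent. We call the points of $\Pi$ \emph{particles} and count
them with multiplicity. Each particle is a whole configuration, and only finitely many
particles are non-blank at a given site. For measurable $F\ge0$, the Mecke formula
\cite[Theorem 4.1]{LP} states that
\begin{equation}\label{Mecke}
 \E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\E F(\omega,\Pi+\delta_\omega)\,d\mu(\omega).
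\end{equation}

\begin{definition}[Poisson entropy]
Shifting all particles simultaneously preserves the law of $\Pi$. This probability
preserving action is the \emph{Poisson suspension}. Its Kolmogorov-Sinai entropy is the
\emph{Poisson entropy} $h^*(\mu)$.
\end{definition}

This isomorphism invariant was introduced by E. Roy; see \cite{JMRR}. For finite
$F\subset\Z^d$ and $m\in\N$, put
\[
 Z_F:=\bigl(\Pi(\cyl s)\bigr)_{s\in\Sigma^F,\ s\ne0},\qquad
 \eta_m:=\bigl(\Pi(\cyl s)\bigr)_{s\in\Sigma^{\Lambda_m},\ s_0\ne0}.
\]
These are finite families of independent Poisson variables with finite means, so they
have finite entropy. The $\eta_m$ increase. Their translates determine $\Pi(\cyl s)$ for
every finite pattern $s\ne0$, and hence determine $\Pi$. Consequently
\begin{equation}\label{gen}
 h^*(\mu)=\lim_{m\to\infty}h(\eta_m).
\end{equation}

\subsection{Kolmogorov complexity}

Let $K$ be prefix Kolmogorov complexity \cite{LV}. As in \cite{FT}, the complexity
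$\sK(s)$ of a pattern $s\in\Sigma^{\Lambda_*}:=\bigcup_n\Sigma^{\Lambda_n}$ is that of
the word listing its symbols in a fixed computable order. We need three basic
properties. Kraft's inequality $\sum_s2^{-\sK(s)}\le1$ holds. A computable map increases
complexity by at most a constant. Finally, for any computable decoder of self-delimiting
descriptions, the complexity of an object exceeds the length of a description by at most
a constant.

\begin{definition}[Complexity per non-blank site]
For $\omega\in X$ we put
\[
 \overline\cK(\omega):=\limsup_{n\to\infty}\frac{\sK(\omega\res\Lambda_n)}{N_n(\omega)},\qquad
 \underline\cK(\omega):=\liminf_{n\to\infty}\frac{\sK(\omega\res\Lambda_n)}{N_n(\omega)},
\]
and write $\cK(\omega)$ for their common value when they agree. Given
$\mu\in LM(S,\sigma)$, we define $\overline\cI$, $\underline\cI$ and $\cI$ in the same
way, with $-\log\mu(\cyl{\omega\res\Lambda_n})$ in the numerator.
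\end{definition}

\begin{lemma}\label{inv}
Let $\mu\in LM(S,\sigma)$, and suppose that a.e. $\omega$ has infinite support. Then
$\overline\cK,\underline\cK,\overline\cI,\underline\cI$ are invariant mod $\mu$, and
$0\le\underline\cI\le\underline\cK$ and $\overline\cI\le\overline\cK$ a.e.
\end{lemma}

\begin{proof}
For a.e. $\omega$ we have $N_n(\omega)\to\infty$, and
$\mu(\cyl{\omega\res\Lambda_n})\le a$ for large $n$. So $\underline\cI\ge0$.

Let $|g|=r$. Then $N_{n-r}(\omega)\le N_n(\sigma^g\omega)\le N_{n+r}(\omega)$ and
\[
 \sK(\sigma^g\omega\res\Lambda_n)\le\sK(\omega\res\Lambda_{n+r})+O(1),\qquad
 \mu(\cyl{\sigma^g\omega\res\Lambda_n})\ge\mu(\cyl{\omega\res\Lambda_{n+r}}).
\]
By Theorem \ref{ratio}(2), each of the four functions is a.e. no larger at
$\sigma^g\omega$ than at $\omega$. The same argument with $-g$ gives invariance.

The remaining inequalities follow by Barron's argument \cite{Ba}. By Kraft's inequality,
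the measures of the cylinders $\cyl s$, $s\in\Sigma^{\Lambda_*}$, with
$\mu(\cyl s)<2^{-\sK(s)}$ have sum at most $1$. By the Borel-Cantelli lemma, a.e.
$\omega$ lies in only finitely many of them.
\end{proof}

\section{Relation between Poisson entropy and Kolmogorov complexity}

\begin{theorem}[Brudno's theorem for locally finite measures]\label{main}
Let $\mu\in LM(S,\sigma)$ satisfy \eqref{W}. Then $\cK(\omega)$ and $\cI(\omega)$ exist
and are equal for $\mu$-a.e. $\omega$, and
\begin{equation}\label{formula}
 \int_A\cK\,d\mu=h^*(\mu)=\lim_{m\to\infty}\frac{H_m}{m^d}<\infty .
\end{equation}
If $\mu$ is also ergodic, then for every $f\in L^1(\mu)$ with $\int f\,d\mu\ne0$,
\begin{equation}\label{erg}
 \lim_{n\to\infty}\frac{\sK(\omega\res\Lambda_n)}{\sS_nf(\omega)}
 =\lim_{n\to\infty}\frac{-\log\mu(\cyl{\omega\res\Lambda_n})}{\sS_nf(\omega)}
 =\frac{h^*(\mu)}{\int f\,d\mu},\qquad\mu\text{-a.e. }\omega .
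\end{equation}
\end{theorem}

\begin{remark}
Given an invariant probability measure on a $\Z^d$ subshift, adjoin a new blank symbol
to the alphabet. Then $A=S$, $W\equiv1$ and $N_n=|\Lambda_n|$, and $\lim H_m/m^d$ is the
Kolmogorov-Sinai entropy. So Theorem \ref{main} contains the $\Z^d$ cases of
\cite[Theorems 3.1 and 4.1]{FT}.

For $d=1$, condition \eqref{W} says that the logarithm of the return time to $A$ is
integrable over $A$, as one sees from \eqref{return} below. This is the condition
behind the log lower boundedness of Aaronson and Park \cite{AP}. In that setting Poisson
entropy equals Krengel entropy \cite[Theorem 9.1]{JMRR}, and in view of \cite{KS,Zw}
we regard only the case $d\ge2$ of Theorem \ref{main} as new.
\end{remark}

The proof consists of four lemmas. The first is the lower bound, which does not need
\eqref{W}. Its selection of cubes at many scales follows the pattern of the covering
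arguments of Ornstein and Weiss \cite{OW} and Hochman \cite{Ho}. We apply the selection
to each particle of the Poisson suspension.

\begin{lemma}\label{lower}
Let $\mu\in LM(S,\sigma)$, and suppose that a.e. $\omega$ has infinite support. Let
$\ell:\Sigma^{\Lambda_*}\to\N\cup\{\infty\}$ satisfy $\sum_s2^{-\ell(s)}\le1$. Let
$c:X\to[0,\infty]$ be measurable and invariant mod $\mu$, with
\[
 \liminf_{n\to\infty}\frac{\ell(\omega\res\Lambda_n)}{N_n(\omega)}\le c(\omega)
 \qquad\text{for a.e. }\omega\in A .
\]
Then $h^*(\mu)\le\int_Ac\,d\mu$. In particular, $h^*(\mu)\le\int_A\underline\cK\,d\mu$.
\end{lemma}

\begin{proof}
We may assume that $\int_Ac\,d\mu<\infty$. After removing an invariant null set, $c$ is
finite and strictly invariant. Fix a binary prefix code with lengths $\ell(s)$ for the
patterns with $\ell(s)<\infty$. Fix $m\in\N$ and $\varepsilon>0$, and choose $T\in\N$
with $(1-1/b)^T<\varepsilon$.

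\emph{Choice of scales.} Call $n$ \emph{$r$-good} for $\omega$ if $n>r$ and
\begin{equation}\label{good}
\begin{gathered}
 \ell(\omega\res\Lambda_n)\le(c(\omega)+\varepsilon)N_n(\omega),\qquad
 N_n(\omega)\ge1/\varepsilon,\\
 N_{n+r}(\omega)-N_{n-r}(\omega)\le\varepsilon N_n(\omega).
\end{gathered}
\end{equation}
By the hypotheses and Theorem \ref{ratio}(2), a.e. $\omega\in A$ has an $r$-good $n$ for
every $r$. We can therefore choose $m=r_0<r_1<\dots<r_T$ successively so that the set
\[
 A':=\{\omega\in A:\text{for each }1\le t\le T,\text{ some }n\le r_t
 \text{ is $r_{t-1}$-good for }\omega\}
\]
satisfies $\mu(A\setminus A')<\varepsilon$. For $\omega\in A'$, let $n_t(\omega)$ be the
least $r_{t-1}$-good integer.

\emph{Selection of cubes.} Fix $L\in\N$ and $\omega\in X$. Put
$U_T:=\{g\in\Lambda_L:\sigma^g\omega\in A'\}$, a subset of $\supp\omega$. For
$t=T,T-1,\dots,1$ in turn, use Lemma \ref{Bes} to select pairwise disjoint cubes of the
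form $g+\Lambda_{n_t(\sigma^g\omega)}$, $g\in U_t$, that cover at least $|U_t|/b$ points
of $U_t$. We take the first such family in a fixed enumeration, so that the choice is
measurable. For a cube $R=g+\Lambda_n$ selected at stage $t$, put
$R^\pm:=g+\Lambda_{n\pm r_{t-1}}$. Let $U_{t-1}$ be $U_t$ with all these sets $R^+$
removed. Since $r_{t-1}<n\le r_t$, the cube $R$ determines $t$ and hence $R^\pm$.

A cube selected at a later stage than $R$ has its center outside $R^+$ and is a
translate of some $\Lambda_{n'}$ with $n'\le r_{t-1}$. It is therefore disjoint from $R$.
Thus all selected cubes are pairwise disjoint, and they lie in $\Lambda_{L+r_T}$. Write
$N:=N_{L+r_T}(\omega)$. By \eqref{good} and the invariance of $c$:
\begin{itemize}
\item[(a)] at most $\varepsilon N$ cubes are selected;
\item[(b)] the codewords of the patterns of $\omega$ on these cubes have total length at
most $(c(\omega)+\varepsilon)N$.
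\end{itemize}
Call $g\in\Lambda_L\cap\supp\omega$ \emph{left over} if it lies in no $R^-$. Such a site
satisfies $\sigma^g\omega\in A\setminus A'$, or lies in $U_0$, or lies in some
$R^+\setminus R^-$. We have $|U_0|\le(1-1/b)^T|U_T|\le\varepsilon N$. With the last
inequality in \eqref{good}, this shows:
\begin{itemize}
\item[(c)] at most $\sS_L1_{A\setminus A'}(\omega)+2\varepsilon N$ sites are left over.
\end{itemize}

\emph{Description of the suspension.} Perform this selection for every particle of
$\Pi$. For $g\in\Lambda_L$, let $V_g$ be the total number of selected cubes with center
$g$. For $s\in\Sigma^{\Lambda_m}$, let $V_{g,s}$ be the number of particles $\omega$ for
which $g$ is left over and $\sigma^g\omega\res\Lambda_m=s$. Let $Y$ be the family of all
these counts. Let $w$ be the concatenation of the codewords of all selected cubes,
ordered by their centers, and lexicographically when the centers agree. Since $Y$
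determines the number of codewords, $w$ lies in a prefix-free set determined by $Y$.

From $(Y,w)$ we recover all selected cubes with their patterns. If $g\in R^-$, then
$g+\Lambda_m\subset R$. Hence, for $g\in\Lambda_L$ and $s_0\ne0$, the number of particles
with $\sigma^g\omega\res\Lambda_m=s$ equals $V_{g,s}$ plus the number of selected cubes
$R$ that have $g\in R^-$ and show $s$ on $g+\Lambda_m$. No particle is counted twice,
because its selected cubes are disjoint. So $(Y,w)$ determines $\eta_m^{\Lambda_L}$.

Put $\theta_L:=|\Lambda_{L+r_T}|/|\Lambda_L|$. By invariance,
\[
 \int N\,d\mu=\theta_L|\Lambda_L|\,a,\qquad \int cN\,d\mu=\theta_L|\Lambda_L|\int_Ac\,d\mu .
\]
Now (a), (b), (c), together with \eqref{Mecke}, (E1) and (E2), give
\[
 \frac{H(\eta_m^{\Lambda_L})}{|\Lambda_L|}\le\psi(\varepsilon a\theta_L)
 +|\Sigma^{\Lambda_m}|\,\psi(\varepsilon+2\varepsilon a\theta_L)
 +\theta_L\Bigl(\int_Ac\,d\mu+\varepsilon a\Bigr).
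\]
Letting $L\to\infty$ and then $\varepsilon\to0$, we get $h(\eta_m)\le\int_Ac\,d\mu$.
The first assertion follows from \eqref{gen}. For the second, take $\ell=\sK$ and
$c=\underline\cK$, which is invariant by Lemma \ref{inv}.
\end{proof}

We turn to the cost of locating the non-blank sites. For finite $F\subset\Z^d$, let
$\cov(F,k)$ be the least number of cubes of side $k$ that cover $F$. For $m\in\N$ write
$m_j:=2^jm$, and for $\omega\in A$ put
\[
 T_m(n,\omega):=\sum_{j\ge0:\ m_j<6n}\cov(\Lambda_n\cap\supp\omega,\,m_j),\qquad
 G_m(\omega):=\sup_{n\in\N}\frac{T_m(n,\omega)}{N_n(\omega)} .
\]

\begin{lemma}\label{maximal}
For $\mu\in LM(S,\sigma)$, $m\in\N$ and $t>0$,
\begin{equation}\label{maxineq}
 \mu\{\omega\in A:G_m(\omega)>t\}\le\frac{18^db}{t}\,\tau(m).
\end{equation}
If \eqref{W} holds, then $G_m\to0$ in measure on $A$, and $(\log n)/N_n\to0$ a.e. on $A$.
\end{lemma}

\begin{proof}
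We use Calder\'on's transference method. Fix $r\in\N$, and let $B$ be the set of
$\omega\in A$ with $T_m(n,\omega)>tN_n(\omega)$ for some $n\le r$. Fix $L\in\N$ and
$\omega\in X$. Put $P:=\supp\omega$ and $U:=\{g\in\Lambda_L:\sigma^g\omega\in B\}$, so
that $U\subset P$. Lemma \ref{Bes} gives pairwise disjoint cubes
$R_i=g_i+\Lambda_{n_i}\subset\Lambda_{L+r}$, with $n_i\le r$, such that
\[
 |U|\le b\sum_i|P\cap R_i|\le\frac bt\sum_i\ \sum_{j:\ m_j<6n_i}\cov(P\cap R_i,m_j).
\]
Let $\mathcal D_j$ be the set of those cubes $m_jy+Q_{m_j}$, $y\in\Z^d$, that meet
$\Lambda_{L+r}$. Then $\cov(P\cap R_i,m_j)$ is at most the number of $D\in\mathcal D_j$
that meet $P\cap R_i$.

A given $D\in\mathcal D_j$ meets at most $18^d$ cubes $R_i$ with $m_j<6n_i$. Indeed,
each such $R_i$ contains a cube of side $\lceil m_j/6\rceil$ that meets $D$. These
smaller cubes are disjoint and lie in the cube of side $3m_j$ concentric with $D$. Hence
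\[
 |U|\le\frac{18^db}t\sum_{j:\ m_j<6r}|\{D\in\mathcal D_j:D\cap P\ne\emptyset\}| .
\]
Integrating over $\omega$ gives
\[
 |\Lambda_L|\,\mu(B)\le\frac{18^db}t\sum_{j:\ m_j<6r}|\mathcal D_j|\,W(m_j).
\]
As $L\to\infty$ we have $|\mathcal D_j|/|\Lambda_L|\to m_j^{-d}$. So
$\mu(B)\le18^db\,\tau(m)/t$, and letting $r\to\infty$ proves \eqref{maxineq}.

Under \eqref{W}, Lemma \ref{tails} now shows that $G_m\to0$ in measure. For $\omega\in A$
every term of $T_m(n,\omega)$ is at least $1$, so $T_m(n,\omega)\ge\log(n/m)$. Hence
$\limsup_n(\log n)/N_n\le\inf_mG_m=0$ a.e. on $A$.
\end{proof}

The upper bound combines a block code with the standard description of a finite set by a
tree of dyadic cubes.

\begin{lemma}\label{upper}
If $\mu\in LM(S,\sigma)$ satisfies \eqref{W}, then
\[
 \int_A\overline\cK\,d\mu\le\liminf_{m\to\infty}\frac{H_m}{m^d}.
\]
\end{lemma}

\begin{proof}
Fix $m$. Consider the patterns $s\in\Sigma^{Q_m}$ with $s\ne0$ and $\mu(\cyl s)>0$.
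Their measures sum to $W(m)$, so they have a prefix code with lengths
$1+\lceil\log(W(m)/\mu(\cyl s))\rceil$. Let $F_m(\omega)$ be the length of the codeword
of $\omega\res Q_m$, and let $F_m(\omega)=0$ if there is no codeword. Then
\begin{equation}\label{Fm}
 \int F_m\,d\mu\le H_m+W(m)(2+\log W(m))\le H_m+3m^d\delta(m).
\end{equation}
For a.e. $\omega\in A$, every non-blank pattern of $\omega$ on a cube of side $m$ has a
codeword. Fix such an $\omega$, and let $n\ge m$.

Let $J$ be least with $m_J\ge3n$, so that $m_J<6n$. For $u\in Q_m$ put
$v:=-(n-1,\dots,n-1)-u$. The cube $v+Q_{m_J}$ contains $\Lambda_n$. Divide it into $2^d$
equal cubes, and repeat until the side is $m$. Call a cube of this subdivision
\emph{occupied} if it meets $\Lambda_n\cap\supp\omega$. We describe
$\omega\res\Lambda_n$ by the following data.
\begin{enumerate}
\item The integer $n$, in self-delimiting form, and the vector $u$.
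\item For each occupied cube of side greater than $m$, in breadth-first order, $2^d$ bits
telling which of its $2^d$ parts are occupied.
\item For each occupied cube $g+Q_m$, in lexicographic order, the codeword of
$\sigma^g\omega\res Q_m$.
\end{enumerate}
This description is self-delimiting. It determines $\omega\res\Lambda_n$, because all
sites of $\Lambda_n$ outside the cubes in (3) are blank. The decoder is computable, since
the codebook is finite.

A cube of side $m_j$ meets at most $2^d$ cubes of the subdivision of the same side. So
at most $2^d\cov(\Lambda_n\cap\supp\omega,m_j)$ cubes of side $m_j$ are occupied, and (2)
takes at most $4^dT_m(n,\omega)$ bits. The corners $g$ in (3) belong to
$\Lambda_{n+m}\cap(v+m\Z^d)$. As $u$ ranges over $Q_m$, these sets partition
$\Lambda_{n+m}$. For some $u$, therefore, (3) takes at most
$m^{-d}\sS_{n+m}F_m(\omega)$ bits. We conclude that
\[
 \sK(\omega\res\Lambda_n)\le m^{-d}\sS_{n+m}F_m(\omega)+4^dT_m(n,\omega)+2\log n+O(1),
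\]
with a constant independent of $n$. By Theorem \ref{ratio} and Lemma \ref{maximal},
\[
 \overline\cK\le m^{-d}\bar F_m+4^dG_m\quad\text{a.e. on }A,\qquad
 \int_A\bar F_m\,d\mu=\int F_m\,d\mu .
\]
Let $m\to\infty$ along a sequence on which $H_m/m^d$ tends to its lower limit and
$G_m\to0$ a.e. on $A$. The assertion follows from Fatou's lemma, \eqref{Fm} and
Lemma \ref{tails}.
\end{proof}

It remains to bound $H_m/m^d$ by the Poisson entropy. Observing the suspension in small
cubes reveals pieces of particles, but it does not reveal which pieces belong to the
same particle. The next proof shows that this missing information is negligible.

\begin{lemma}\label{glue}
If $\mu\in LM(S,\sigma)$ satisfies \eqref{W}, then $\limsup_LH_L/L^d<\infty$ and
\[
 \limsup_{L\to\infty}\frac{H_L}{L^d}\le h^*(\mu).
\]
\end{lemma}

\begin{proof}
A Poisson variable $V$ with mean $t$ has entropy
$t\log(e/t)+\E\log V!\ge-t\log t$. Hence
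\begin{equation}\label{HZ}
 H_L\le H(Z_{Q_L}).
\end{equation}
Fix $m$, and suppose first that $L=km$. Divide $Q_L$ into the cells $mx+Q_m$,
$x\in Q_k$, and put $Y:=(Z_{mx+Q_m})_{x\in Q_k}$. For $\omega\in X$, let $E(\omega)$ be
the set of $x\in Q_k$ such that $\omega$ is not blank on the cell $x$. A \emph{piece} is
a pair $(\omega,x)$ with $\omega$ a particle and $x\in E(\omega)$. The number $Y_x$ of
pieces in the cell $x$ is a Poisson variable with mean $W(m)$.

Number the pieces of each cell in the lexicographic order of their patterns on that cell.
Break ties by an enumeration of the particles that are not blank on $Q_L$. Then $Y$
determines each $Y_x$ and the pattern of the $i$th piece in each cell.

If $x\in E(\omega)$ is not the lexicographically first element of $E(\omega)$, let
$p_\omega(x)$ be a nearest one among the earlier elements, with ties broken
lexicographically. Put $r_\omega(x):=|p_\omega(x)-x|$, and call $(\omega,p_\omega(x))$
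the \emph{parent} of $(\omega,x)$. The pieces of each particle then form a tree.

We form a word $w$ by going through the cells and their pieces in order. For each piece
we write one bit telling whether it has a parent. If it has one, we also write:
\begin{enumerate}
\item the vector $p_\omega(x)-x$, in a self-delimiting code of length at most
$C(1+\lfloor\log r_\omega(x)\rfloor)$, where $C$ depends only on $d$;
\item the number of the parent within its cell, using
$\lceil\log Y_{p_\omega(x)}\rceil$ bits.
\end{enumerate}
Given $Y$, these words form a prefix-free set. From $(Y,w)$ we recover the trees, hence
the patterns of the particles on $Q_L$, and hence $Z_{Q_L}$.

We first estimate the bits in (1). The quantity $1+\lfloor\log r\rfloor$ is the number
of $j\ge0$ with $2^j\le r$. Fix $j$. Only $2^j\le k$ can occur. Two distinct points
$x,x'\in E(\omega)$ with $r_\omega(x),r_\omega(x')\ge2^j$ are at distance at least $2^j$,
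because the earlier one is a candidate for the parent of the later one. Their cells
therefore lie in different cubes $m_jy+Q_{m_j}$, $y\in\Z^d$, and $\omega$ is not blank
on these cubes. At most $(2k/2^j)^d$ such cubes meet $Q_L$. Thus
\[
 \int|\{x:r_\omega(x)\ge2^j\}|\,d\mu(\omega)\le(2k/2^j)^dW(m_j)=2^dL^d\lambda(m_j).
\]
By \eqref{Mecke}, the expected number of bits in (1) is at most $2^dCL^d\tau(m)$.

Next, adding $\omega$ to $\Pi$ increases $Y_{p_\omega(x)}$ by one, and Jensen's
inequality gives $\E\log(1+Y_y)\le\log(1+W(m))$ for every cell $y$. By \eqref{Mecke}, the
expected number of all remaining bits is at most
\[
 \bigl(2+\log(1+W(m))\bigr)\int|E(\omega)|\,d\mu
 =\bigl(2+\log(1+W(m))\bigr)k^dW(m)\le3L^d\delta(m).
\]
Since $Y$ is a function of $(Z_{Q_m})^{Q_L}$, (E2) yields
\[
 H(Z_{Q_L})\le H\bigl((Z_{Q_m})^{Q_L}\bigr)+L^d\bigl(2^dC\tau(m)+3\delta(m)\bigr).
\]
The left side is nondecreasing in $L$, so a general $L$ can be rounded up to a multiple
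of $m$. Together with \eqref{HZ}, this gives
\[
 \limsup_{L\to\infty}\frac{H_L}{L^d}\le h(Z_{Q_m})+2^dC\tau(m)+3\delta(m)<\infty .
\]
Finally, use $h(Z_{Q_m})\le h^*(\mu)$, let $m\to\infty$, and apply Lemma \ref{tails}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{tails}, a.e. $\omega$ has infinite support. For $s\in\Sigma^{\Lambda_n}$
with $s_0\ne0$ and $\mu(\cyl s)>0$, put
\[
 \ell(s):=\Bigl\lceil\log\frac{a\,n(n+1)}{\mu(\cyl s)}\Bigr\rceil,
\]
and put $\ell(s):=\infty$ for all other $s$. Then
$\sum_s2^{-\ell(s)}\le\sum_n1/(n(n+1))=1$. By Lemma \ref{maximal} we have
$\log n=o(N_n)$, so $\liminf_n\ell(\omega\res\Lambda_n)/N_n(\omega)=\underline\cI(\omega)$
a.e. on $A$. By Lemma \ref{inv}, we may apply Lemma \ref{lower} with $c=\underline\cI$.
Lemmas \ref{inv}, \ref{upper} and \ref{glue} then give
\[
 h^*(\mu)\le\int_A\underline\cI\,d\mu\le\int_A\overline\cK\,d\mu
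 \le\liminf_m\frac{H_m}{m^d}\le\limsup_m\frac{H_m}{m^d}\le h^*(\mu).
\]
All these terms are therefore equal, and they are finite by Lemma \ref{glue}. Hence
$\underline\cI=\overline\cK$ a.e. on $A$, and by invariance a.e. on $X$. Both
$\overline\cI$ and $\underline\cK$ lie between these two functions. This proves that
$\cK=\cI$ a.e. and that \eqref{formula} holds.

If $\mu$ is ergodic, then $\cK$ and $\bar f$ are a.e. constant, with values $h^*(\mu)/a$
and $\int f\,d\mu/a$. Their quotient gives \eqref{erg}.
\end{proof}

\begin{example}[Infinite clusters]\label{clusters}
Let $\mu\in LM(S,\sigma)$, and suppose that for a.e. $\omega$ every nearest-neighbor
connected component of $\supp\omega$ is infinite. If such a support meets $Q_m$, then it
meets one of the $2d$ faces of $Q_m$. Hence $W(m)\le2da\,m^{d-1}$, and
Theorem \ref{main} applies with no further assumption.
\end{example}

\begin{example}[The trace of a random walk]
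Let $d\ge3$, and let $e_d$ be the probability that simple random walk on $\Z^d$ never
returns to its starting point. Sznitman \cite[Theorem 1.1]{Sz} constructed a
translation-invariant measure on doubly infinite trajectories modulo time shift. Its
restriction to the trajectories through $0$ is the image of the law of the two-sided
walk from $0$, restricted to the event that $0$ is not visited at negative times. Map
each trajectory to the indicator function of its trace, and let $\mu$ be the image
measure on $\{0,1\}^{\Z^d}$.

Then $\mu(A)=e_d$, and \eqref{W} holds by Example \ref{clusters}. The Poisson suspension
is the collection of traces of the random interlacements at level $1$. A
translation-invariant property of the trace is a shift-invariant event for the
independent increments, so it has probability $0$ or $1$. Hence $\mu$ is ergodic, and an
invariant set of full $\mu$-measure almost surely contains the indicator function of the
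trace $\mathcal R$ of the two-sided walk. Theorem \ref{main} gives, almost surely,
\[
 \lim_{n\to\infty}\frac{\sK(1_{\mathcal R}\res\Lambda_n)}{|\mathcal R\cap\Lambda_n|}
 =\frac{h^*(\mu)}{e_d}.
\]
\end{example}

\section{Sharpness of the condition on the wandering rate}

A bound $W(m)\le m^{d-1}(1+u(m))$ implies \eqref{W} when $\sum_mu(m)/m^2<\infty$. For
concave sublinear $u$, we now show that divergence of this series always allows a
counterexample. This concerns the growth of $W$; we do not assert that \eqref{W} is
necessary for each individual measure.

\begin{theorem}\label{sharp}
Let $u:\Z_+\to[0,\infty)$ be nondecreasing and concave, with $u(0)=0$, $u(m)/m\to0$ and
$\sum_{m\ge1}u(m)/m^2=\infty$. For every $d\in\N$ there is an ergodic
$\mu\in LM(\{0,1\}^{\Z^d},\sigma)$, carried by configurations with infinite support,
such that $W(m)\le m^{d-1}(1+u(m))$ for all $m$, $h^*(\mu)=0$, and
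\[
 \underline\cK(\omega)=0,\qquad\overline\cK(\omega)=\infty,\qquad\mu\text{-a.e. }\omega .
\]
\end{theorem}

For example, $u(m)=\sum_{k=1}^m1/\log(k+1)$ gives $W(m)=O(m^d/\log m)$.

\begin{proof}
We begin with $d=1$. For $\gamma\in\N$ put
$\rho_\gamma:=2u(\gamma)-u(\gamma-1)-u(\gamma+1)\ge0$. The increments of $u$ decrease to
$0$, so $\sum_{\gamma\ge k}\rho_\gamma=u(k)-u(k-1)$. Summing over $k\le m$ gives
\begin{equation}\label{rho}
 u(m)=\sum_\gamma\rho_\gamma\min(\gamma,m).
\end{equation}
We have $\sum_m\min(\gamma,m)/m^2\le2+\log\gamma$ and $\sum_\gamma\rho_\gamma=u(1)$. The
hypothesis therefore implies $\sum_\gamma\rho_\gamma\log\gamma=\infty$.

\emph{Construction.} We define binary words $B_i$, starting from $B_1:=1$. Suppose that
$B_i$ is given and contains $k_i$ ones. Put $q_\gamma:=\lfloor(\log\gamma)/(ik_i)\rfloor$.
Then $\sum_\gamma\rho_\gamma q_\gamma=\infty$, so there is a finite set $\Gamma\subset\N$
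such that
\[
 \sum_{\gamma\in\Gamma}\rho_\gamma q_\gamma\ge2^{i+1},\qquad\text{and}\qquad
 \rho_\gamma>0,\quad q_\gamma\ge1,\quad q_\gamma|B_i|\le\gamma/4
 \quad\text{for }\gamma\in\Gamma .
\]
For $\gamma\in\Gamma$, Kraft's inequality provides an integer
$l_\gamma\in(\gamma/2,\gamma]$ with $K(l_\gamma)\ge\log\gamma-1$. Let $D_\gamma$ be the
word of length $l_\gamma$ formed by $q_\gamma$ copies of $B_i$ followed by zeros. It ends
with more than $l_\gamma/2$ zeros.

Choose $t$ with $t\rho_\gamma\ge16$ for all $\gamma\in\Gamma$, and put
$p_\gamma:=\lceil t\rho_\gamma\rceil$. Let $C_i$ be the concatenation of the words
$D_\gamma^{p_\gamma}$, $\gamma\in\Gamma$. Every subword of length $2R|C_i|-1$ of
$C_iC_iC_i\cdots$ has complexity at most $2\log R$ plus a constant depending only on
$C_i$. Choose an integer $R_i\ge i$ for which this bound is at most $R_i/i$, and put
$B_{i+1}:=C_i^{4R_i}$.

Each $B_{i+1}$ consists of copies of $B_i$ with zeros inserted after some of them. The
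usual rank-one cutting and stacking construction \cite{Fr} therefore gives an invertible,
conservative, ergodic measure preserving transformation whose $i$th tower has $|B_i|$
levels of measure $1/k_i$. The initial level, which has measure $1$, is the union of the
levels at the positions of the ones in $B_i$. Coding orbits by their visits to the
initial level gives an ergodic $\nu\in LM(\{0,1\}^\Z,\sigma)$ with $\nu(A)=1$. Almost
every support is infinite. Under $\nu$ restricted to $A$, for each $i$ the origin lies at
a uniformly chosen $1$ of a copy of $B_i$.

\emph{The wandering rate.} Let $\varphi$ be the first return time to $A$. Decomposing
according to the last non-blank site of $Q_m$ gives
\begin{equation}\label{return}
 W(m)=\sum_{k=1}^m\nu(A\cap\{\varphi\ge k\})=\int_A\min(\varphi,m)\,d\nu .
\end{equation}
We have $\varphi=1+\sum_iz_i$, where $z_i$ is the number of zeros inserted at step $i$
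between the origin and the next $1$. This number vanishes unless the origin is the last
$1$ of a copy of some $D_\gamma$ of step $i$, and in that case $z_i\le\gamma$. For a given
$\gamma\in\Gamma$, this event has measure
\[
 \frac{p_\gamma}{k_i\sum_{\gamma'\in\Gamma}p_{\gamma'}q_{\gamma'}}
 \le\frac{2t\rho_\gamma}{t\,2^{i+1}}=2^{-i}\rho_\gamma .
\]
By \eqref{rho}, $W(m)\le1+\sum_i2^{-i}\sum_\gamma\rho_\gamma\min(\gamma,m)=1+u(m)$.

\emph{The lower limit.} On a subset of $A$ of measure $1/2$, the origin lies in one of
the middle $2R_i$ copies of $C_i$ in $B_{i+1}$. For $n=R_i|C_i|$ we then have
$N_n(\omega)\ge R_i$ and $\sK(\omega\res\Lambda_n)\le R_i/i$. The set on which this
happens for infinitely many $i$ has measure at least $1/2$. By Lemma \ref{inv} and
ergodicity, $\underline\cK=0$ a.e.

\emph{The upper limit.} Since $p_\gamma\ge16$, on a subset of $A$ of measure at least
$1/2$ the origin lies in a copy of some $D_\gamma$ of step $i$ with four further copies
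of $D_\gamma$ on each side. Let $n$ be the power of $2$ with
$2l_\gamma\le n<4l_\gamma$. Then $\Lambda_n$ lies within these nine copies, so
\[
 N_n(\omega)\le9q_\gamma k_i\le\frac{9\log\gamma}i .
\]
The least period of the word $\omega\res\Lambda_n$ is $l_\gamma$. Indeed, the word has
length at least $2l_\gamma$. If it had a smaller period, then by the Fine-Wilf theorem a
proper divisor of $l_\gamma$ would be a period. This is impossible, because the word
contains both a $1$ and a run of more than $l_\gamma/2$ zeros.

Thus $l_\gamma$ is computable from the word, and
$\sK(\omega\res\Lambda_n)\ge\log\gamma-C$ with $C$ independent of $i$, $\gamma$ and
$\omega$. We may take $C\ge0$. Since $q_\gamma\ge1$, we have $\log\gamma\ge i$. Hence
$n>2^i$ and
\[
 \frac{\sK(\omega\res\Lambda_n)}{N_n(\omega)}\ge\frac{i-C}9 .
\]
This happens for infinitely many $i$ on a set of measure at least $1/2$. As before,
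$\overline\cK=\infty$ a.e.

\emph{General $d$ and the entropy.} For $y\in\Z^{d-1}$, let $\nu_y$ be the measure
obtained by placing a $\nu$-distributed sequence on the line $\Z\times\{y\}$ and leaving
all other sites blank. Then $\mu:=\sum_y\nu_y$ is invariant and ergodic, $\mu(A)=1$, and
its wandering rate is $m^{d-1}$ times that of $\nu$. On $A$, the numbers $N_n$ are
unchanged and the complexities change by at most a constant. So $\underline\cK=0$ and
$\overline\cK=\infty$ a.e. on $A$, and by Lemma \ref{inv} a.e. on $X$. Finally,
Lemma \ref{lower} gives $h^*(\mu)\le\int_A\underline\cK\,d\mu=0$.
\end{proof}

\begin{remark}
For $d\ge2$, the centered cubes in Theorem \ref{main} cannot be replaced by the cubes
$Q_n$ used for $\Z_+^d$ in \cite{FT}. Let $\omega$ be the indicator function of the line
$\Z(1,-1,0,\dots,0)$, and let $\mu$ be the counting measure on its orbit. Then
$W(m)\le2m^{d-1}$, so \eqref{W} holds and $h^*(\mu)$ is finite. However, $Q_n$ contains
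exactly one non-blank site of $\omega$, while the complexity of $\omega\res Q_n$ tends to
infinity.
\end{remark}

\end{document}
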